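\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{indentfirst}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{A short proof of the fast convergence of randomly perturbed gradient flows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Yang, Hu and Li: the gradient flow of a Morse function, perturbed by non-degenerate noise of size $\eps$, descends past $k$ saddle points to a neighborhood of a local minimizer in mean time at most $(k/\gamma_1+o(1))\ln(\eps^{-1})$, conditionally on an event whose probability tends to one. Here $\gamma_1$ is a lower bound for the leading unstable eigenvalues $\lambda_1,\dots,\lambda_k$ of the saddles. The proof applies It\^o's formula to the potential and to one explicit function for each saddle. It needs no invariant manifolds, exit distributions or induction over the saddles. It also removes the linearization assumption of the original theorem, and gives the constant $\sum_i\lambda_i^{-1}$.
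\end{abstract}

\section{Introduction}

\subsection{Setting and the main result}

Let $F:\R^n\to\R$ be a smooth function such that $\nabla F$ and $\nabla^2F$ are bounded, and let $S^t$ be the flow of $-\nabla F$. We study the diffusion
\begin{equation}\label{Eq:SDE}
dY^\eps_t=-\nabla F(Y^\eps_t)\,dt+\eps\,\sigma(Y^\eps_t)\,dW_t\ ,\qquad Y^\eps_0=x\ ,
\end{equation}
where the matrix $\sigma$ is bounded and Lipschitz, and $a=\sigma\sigma^T$ is positive definite. Given a local minimum point $x^*$, a number $e>0$ and an open set $G$, put
$$
T^\eps=\inf\{t\ge0:F(Y^\eps_t)\le F(x^*)+e\}\ ,\qquad
\tau_G=\inf\{t\ge0:Y^\eps_t\notin G\}\ .
$$
The unperturbed flow can linger near a saddle point for an arbitrarily long time. Yang, Hu and Li \cite[Theorem 3.4]{YHL} showed that the noise cuts this delay to order $\ln(\eps^{-1})$. Our purpose is to give a simpler proof of their theorem. The precise statement is Theorem \ref{Thm:Main}, and informally it reads as follows.

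\paragraph{Main Result.}
\textit{Start the process in a basin of $x^*$ that contains $k$ strong saddles. With probability tending to one as $\eps\to0$, it descends to a neighborhood of $x^*$. Conditionally on this descent, the mean of $T^\eps$ is at most $(k/\gamma_1+o(1))\ln(\eps^{-1})$.}

\subsection{Strong saddles and basins}

As in \cite{YHL}, we assume that $F$ is a \emph{Morse function}: it is infinitely differentiable, and its Hessian is invertible at every critical point. A critical point $O$ that is not a local minimum is called a \emph{saddle}, and its \emph{rate} is
$$
\lambda(O)=-\lambda_{\min}(\nabla^2F(O))>0\ .
$$
The strong saddle property of \cite[Definitions 1.2 and 1.3]{YHL} includes the requirement that $\lambda(O)\ge\gamma_1$ at every saddle, for a fixed $\gamma_1>0$. We need nothing else from that property.

The word ``basin'' is used in \cite{YHL} without a formal definition. We give it the following meaning, which requires neither boundedness nor any regularity of the boundary.

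\begin{definition}\label{Def:Basin}
An open set $U$ is a basin of $x^*$ with saddles $O_1,\dots,O_k$ if the critical points in $U$ are $x^*$ and these saddles, and if for every $y\in U$ the trajectory $(S^ty)_{t\ge0}$ stays in $U$ and converges to one of them.
\end{definition}

The theorem of \cite{YHL} says that the process ``converges'' to $x^*$ after ``passing through'' all the saddles. These words cannot be taken literally, since a non-degenerate diffusion has no limit as $t\to\infty$ and a typical trajectory never approaches a saddle. We give them the meaning they have in the proof in \cite{YHL}: the path stays in the basin, the value $F(Y^\eps_t)$ crosses the levels $F(O_1)>\dots>F(O_k)$ in turn without climbing back, and it reaches $F(x^*)+e$. As in that proof, the limit in the time estimate is understood as an upper limit.

\subsection{Doing without linearization near a saddle point}

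The proof in \cite{YHL} assumes that near each saddle the flow is $\mathbf C^{(2)}$-conjugate to a linear flow. It sorts the initial points into layers by their distance to the stable manifold, and adapts Bakhtin's analysis \cite{Bakhtin2011} of the exit time and exit point to these layers. The saddles are then linked by the Inclination Lemma and a sequence of stopping times.

We estimate instead the \emph{total time spent} near a saddle, over all visits and from any initial point. Such estimates can simply be added, so it does not matter where the process enters or leaves a neighborhood of a saddle. The time spent away from the saddles is paid for by the decrease of $F$.

For a linear saddle with most unstable coordinate $u$, the natural test function is close to $-(2\lambda)^{-1}\ln(u^2+\eps^2)$. We use such a function only in a ball of radius $\eps^\eta$, with $\eta$ small. In so small a ball a polynomial found by linear algebra can play the role of $u^2$, whether or not there are resonances. Outside the ball a function of $F$ alone suffices, at a cost of $O(\eta\ln(\eps^{-1}))$. The logarithm is extended to $\R^n$ by two cutoffs that are monotone along the flow, so that the large terms they create have the favorable sign.

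\subsection{Relation with stochastic gradient descent}

Stochastic gradient descent with a small step size $\beta$ is modeled in \cite{HLLL,YHL} by
\begin{equation}\label{Eq:SGD}
dX_t=-\beta\nabla F(X_t)\,dt+\beta\,\sigma(X_t)\,dW_t\ ,\qquad X_0=x\ .
\end{equation}
The process $X_{t/\beta}$ has the law of $Y^{\sqrt\beta}_t$, so the main result yields a descent time of order $\beta^{-1}\ln(\beta^{-1})$ (Corollary \ref{Cor:SGD}). For discrete algorithms, Pemantle \cite{Pemantle} proved that unstable points are avoided, and escape times are bounded in \cite{Ge,CDT,SY}, among others. Like \cite{YHL}, this paper concerns only the diffusion.

\

Section 2 bounds the time spent near one saddle. Section 3 adds these bounds and ends with the statement and proof of the main theorem.

\section{Analysis of the time spent in a neighborhood of one saddle}

Kifer \cite{Kifer} showed that, for an initial point on the stable manifold, the exit time from a neighborhood of a saddle of rate $\lambda$ is asymptotic to $\lambda^{-1}\ln(\eps^{-1})$. The constant in Theorem \ref{Thm:One} is therefore sharp. Limit laws for this exit problem are due to Bakhtin \cite{Bakhtin2008,Bakhtin2011}, and Almada Monter and Bakhtin \cite{AMB} treated resonant saddles in the plane by normal forms.

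None of these results is used below, but we borrow several standard ideas. Bounding mean times by Lyapunov functions is classical \cite{Khasminskii}; see \cite[Section 6]{BRY} for a recent variant. Menz and Schlichting \cite{MS} built Lyapunov functions on a basin by modifying the potential near its saddles, in order to prove functional inequalities for additive noise; see also \cite{Son}. Lemma \ref{Lm:Poly} is a fragment of the Poincar\'e--Dulac theory \cite{Arnold}, combined with the usual rescaling of a Jordan chain. The function $V_2$ in Lemma \ref{Lm:Global} reparametrizes $F$ as one does with the {\L}ojasiewicz inequality \cite{Kurdyka}.

Write $D$ for the derivative along the flow and $L$ for the generator of \eqref{Eq:SDE}:
$$
Du=-\nabla F\cdot\nabla u\ ,\qquad Lu=Du+\frac{\eps^2}{2}\tr(a\nabla^2u)\ .
$$
The letter $C$ and the symbol $O(\cdot)$ refer to constants that depend neither on $\eps$ nor on the space variable. Let $O$ be a saddle of rate $\lambda$. In this section we normalize $O=0$ and $F(0)=0$.

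\begin{theorem}\label{Thm:One}
There is an open ball $B$ centered at the saddle with the following property. For each $\delta>0$ there is $\eps_0>0$ such that, for all $\eps<\eps_0$, all $x\in\R^n$ and all bounded stopping times $\tau$,
\begin{equation}\label{Eq:Occupation}
\E_x\int_0^\tau\one_B(Y^\eps_t)\,dt\le\Big(\frac1\lambda+\delta\Big)\ln(\eps^{-1})+\sqrt\eps\,\E_x\tau\ .
\end{equation}
\end{theorem}

\begin{proof}
Lemma \ref{Lm:Global} below provides $B$ and, for small $\eps$, a smooth function $V$ with bounded gradient such that
\begin{equation}\label{Eq:V}
0\le V\le\Big(\frac1\lambda+\delta\Big)\ln(\eps^{-1})\ ,\qquad LV\le-\one_B+\sqrt\eps\qquad\text{on }\R^n\ .
\end{equation}
It\^o's formula gives $0\le\E_xV(Y^\eps_\tau)=V(x)+\E_x\int_0^\tau LV(Y^\eps_t)\,dt$, and \eqref{Eq:Occupation} follows.
\end{proof}

We construct $V$ in three lemmas. The first finds a substitute for the square of the most unstable coordinate.

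\begin{lemma}\label{Lm:Poly}
Let $0<\mu<\lambda$ and let $N\ge2$ be an integer. There is a polynomial $w\ge0$ with $w(0)=0$ and $\nabla^2w(0)\ne0$ such that, for $|x|\le1$,
$$
Dw\ge2\mu w-C|x|^N\ ,\qquad|\nabla w|^2\le Cw\ .
$$
\end{lemma}

\begin{proof}
Let $\mathcal P$ be the space of real polynomials of degree less than $N$ that vanish at $0$, and let $m=\dim\mathcal P$. Since $\nabla F(0)=0$, Taylor expansion defines a linear map $J:\mathcal P\to\mathcal P$ by
$$
Dp=\lambda p+Jp+O(|x|^N)\ .
$$
Take $v\ne0$ with $\nabla^2F(0)v=-\lambda v$. As $\nabla(Dp)(0)=-\nabla^2F(0)\nabla p(0)$, the nonzero functional $p\mapsto v\cdot\nabla p(0)$ vanishes on the image of $J$. But $\mathcal P=\ker J^m\oplus\operatorname{im}J^m$, so some $u_0\in\ker J^m$ has $\nabla u_0(0)\ne0$.

Put $u_j=(\lambda-\mu)^{-j}J^ju_0$ and $w=\sum_{j<m}u_j^2$. Then $u_m=0$ and $Du_j=\lambda u_j+(\lambda-\mu)u_{j+1}+O(|x|^N)$. By the Cauchy--Schwarz inequality,
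$$
Dw=2\lambda w+2(\lambda-\mu)\sum_{j<m}u_ju_{j+1}+O(|x|^N)\ge2\mu w-C|x|^N
$$
and $|\nabla w|^2\le4w\sum_j|\nabla u_j|^2$. Finally, $\nabla^2w(0)=2\sum_j\nabla u_j(0)\nabla u_j(0)^T\ne0$.
\end{proof}

The second lemma takes the logarithm of $w$. It is the only place where the non-degeneracy of the noise is used. Set $\Lambda=\lambda^{-1}\ln(\eps^{-1})$.

\begin{lemma}\label{Lm:Local}
Let $0<\eta<1$. For all small $\eps$ there is a smooth function $\phi\ge0$ on $\R^n$ such that
$$
L\phi\ge1\ ,\qquad\phi\le\Lambda\ ,\qquad|\nabla\phi|\le C/\eps\qquad\text{for }|x|\le\eps^\eta\ .
$$
\end{lemma}

\begin{proof}
Take $w$ from Lemma \ref{Lm:Poly} with $(1-\eta)\lambda<\mu<\lambda$ and $N\ge3/\eta$. Fix $K$ with $|\sigma^T\nabla w|^2\le K\mu w$ on the unit ball, and put $z=1+w/(K\eps^2)$. All estimates below are for $|x|\le\eps^\eta$ and small $\eps$.

We have $|x|^N\le\eps^3$, while $\tr(a\nabla^2w)$ is continuous and positive at $0$. Hence, for some constant $c\in(0,\mu]$,
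$$
Lz\ge2\mu(z-1)+c\ ,\qquad\Gamma:=\eps^2|\sigma^T\nabla z|^2\le\mu(z-1)\ .
$$
The chain rule $Lg(z)=g'(z)Lz+\frac12g''(z)\Gamma$ and the bound $z\ge1$ give
$$
L\ln z=\frac{Lz}{z}-\frac{\Gamma}{2z^2}\ge2\mu-\frac{3\mu}{z}\ ,\qquad
L\Big(-\frac1z\Big)=\frac{Lz}{z^2}-\frac{\Gamma}{z^3}\ge\frac{\mu(z-1)+c}{z^2}\ge\frac cz\ .
$$
Therefore $L\phi\ge1$ for
$$
\phi=\frac{\ln z}{2\mu}+\frac3{2c}\Big(1-\frac1z\Big)\ .
$$
Since $w\le C|x|^2$, we have $z\le C\eps^{2\eta-2}$, and so $\phi\le\frac{1-\eta}{\mu}\ln(\eps^{-1})+C\le\Lambda$. Since $|\nabla z|\le C\sqrt z/\eps$, we have $|\nabla\phi|\le C|\nabla z|/z\le C/\eps$.
\end{proof}

The third lemma passes from the shrinking ball to the whole space.

\begin{lemma}\label{Lm:Global}
There is an open ball $B$ centered at $0$ such that, for each $\delta>0$ and all small $\eps$, some smooth function $V$ with bounded gradient satisfies \eqref{Eq:V}.
\end{lemma}

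\begin{proof}
Since $\nabla^2F(0)$ is invertible, there are $R\in(0,1]$ and $c_0,C_0>0$ such that
$$
|\nabla F|\ge c_0|x|\ ,\qquad|F|\le C_0|x|^2\qquad\text{for }|x|\le2R\ .
$$
Let $B=\{|x|<R\}$. Let $q$ be $\theta$ times a fixed smooth, radially nondecreasing function that equals $|x|^2$ on $B$ and is constant for $|x|\ge2R$. Choose $\theta>0$ so small that $|\nabla q|\le|\nabla F|$ everywhere. Then
\begin{equation}\label{Eq:Monotone}
DF\le0\quad\text{and}\quad D(F+q)\le0\qquad\text{on }\R^n\ .
\end{equation}
Put $M=\exp(C_0^2)(2C_0+\theta)/c_0^2$. Given $\delta$, fix $\eta\in(0,1/8)$ with $4M\eta<\delta$, take $\phi$ from Lemma \ref{Lm:Local}, and set $\nu=\theta\eps^{2\eta}/4$.

\smallskip
\emph{The inner part.} Fix a smooth nonincreasing function $\chi$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Define
$$
\alpha=\chi\Big(\frac{F+q}{\nu}\Big)\ ,\qquad\omega=\chi\Big(-\frac F\nu\Big)\ ,\qquad V_1=\omega\,(\Lambda-\alpha\phi)\ .
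$$
By \eqref{Eq:Monotone}, $D\alpha\ge0$ and $D\omega\le0$: the factor $\alpha$ switches on as a trajectory arrives, and $\omega$ switches off as it leaves. On the intersection of their supports we have $F+q\le2\nu$ and $-F\le2\nu$, hence $q\le4\nu$, which for small $\eps$ means $|x|\le\eps^\eta$. The bounds of Lemma \ref{Lm:Local} thus hold on this intersection. It follows that, on all of $\R^n$, we have $0\le V_1\le\Lambda$ and
$$
DV_1=(\Lambda-\alpha\phi)D\omega-\omega\phi\,D\alpha-\alpha\omega\,D\phi\le-\alpha\omega\,D\phi\ .
$$
The first and second derivatives of $\omega$ and of $\alpha\omega$ are $O(\nu^{-2})$, while $\Lambda$, $\phi$ and $\nabla\phi$ are $O(\eps^{-1})$ on the support of $\alpha\omega$. So $\nabla^2V_1=-\alpha\omega\nabla^2\phi+O(\eps^{-1}\nu^{-2})$, and
\begin{equation}\label{Eq:V1}
LV_1\le-\alpha\omega\,L\phi+C\eps\nu^{-2}\le-\alpha\omega+C\eps\nu^{-2}\ .
\end{equation}

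\emph{The outer part.} Define
$$
V_2(x)=\int_{-\infty}^{F(x)}\frac{\exp(-s^2)}{\sqrt{s^2+\nu^2}}\,ds\ .
$$
Then $0\le V_2\le2\ln(\nu^{-1})+C\le4\eta\ln(\eps^{-1})+C$. Also $\nabla^2V_2=O(\nu^{-2})$ and $DV_2\le0$. At a point of $B$ where $\alpha\omega<1$ we have $\nu<|F|+q$, so that $\sqrt{F^2+\nu^2}\le2|F|+q\le(2C_0+\theta)|x|^2$. At such a point
\begin{equation}\label{Eq:V2}
-DV_2=\frac{\exp(-F^2)\,|\nabla F|^2}{\sqrt{F^2+\nu^2}}\ge\frac1M\ .
\end{equation}

Now let $V=V_1+MV_2$. For fixed $\eps$ its gradient is bounded. By \eqref{Eq:V1} and \eqref{Eq:V2},
$$
LV\le-\one_B+C\eps^{1-4\eta}\ ,\qquad0\le V\le\Big(\frac1\lambda+4M\eta\Big)\ln(\eps^{-1})+C\ .
$$
By the choice of $\eta$, this implies \eqref{Eq:V} for small $\eps$.
\end{proof}

\section{The general case: a basin with finitely many saddles}

Write $\lambda_i=\lambda(O_i)$. Since $\nabla^2F$ and $\sigma$ are bounded,
\begin{equation}\label{Eq:LF}
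LF\le-|\nabla F|^2+C\eps^2\ .
\end{equation}
Together with Theorem \ref{Thm:One}, this bounds the exit time from a region without local minima. To allow unbounded regions $G$ we use the following condition, which every bounded set satisfies:
\begin{equation}\label{Eq:Infinity}
|\nabla F|\text{ is bounded away from zero on the part of }G\text{ outside some ball.}
\end{equation}

\begin{lemma}\label{Lm:Exit}
Let $G$ be an open set that satisfies \eqref{Eq:Infinity} and on which $F$ is bounded below. Suppose that every critical point in $\overline G$ is one of the saddles $O_1,\dots,O_k$. Then, uniformly for $x$ in bounded subsets of $G$,
$$
\E_x\tau_G\le\Big(\sum_{i=1}^k\frac1{\lambda_i}+o(1)\Big)\ln(\eps^{-1})\qquad\text{as }\eps\to0\ .
$$
\end{lemma}

\begin{proof}
Let $B_i$ be the ball given by Theorem \ref{Thm:One} for $O_i$. By compactness and \eqref{Eq:Infinity}, there is $\kappa>0$ with $|\nabla F|\ge\kappa$ on $G\setminus\bigcup_iB_i$. Thus
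\begin{equation}\label{Eq:Cover}
1\le\sum_{i=1}^k\one_{B_i}+\kappa^{-2}|\nabla F|^2\qquad\text{on }G\ .
\end{equation}
Let $\tau=\tau_G\wedge t$. By It\^o's formula and \eqref{Eq:LF},
$$
\E_x\int_0^\tau|\nabla F(Y^\eps_s)|^2\,ds\le F(x)-\inf_GF+C\eps^2\,\E_x\tau\ .
$$
Integrate \eqref{Eq:Cover} along the path up to time $\tau$ and apply \eqref{Eq:Occupation}. For each $\delta>0$ and all small $\eps$ we get
$$
\big(1-k\sqrt\eps-C\kappa^{-2}\eps^2\big)\,\E_x\tau\le\sum_{i=1}^k\Big(\frac1{\lambda_i}+\delta\Big)\ln(\eps^{-1})+\frac{F(x)-\inf_GF}{\kappa^2}\ .
$$
Letting $t\to\infty$ proves the lemma.
\end{proof}

It remains to see that the process leaves through the bottom of the basin. For this it is enough that the accumulated noise stays small up to time $\eps^{-1}$. The compactness argument in the next proof is the usual one for dissipative flows (see \cite{Hale}).

\begin{lemma}\label{Lm:Stay}
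Let $U$ be a basin of $x^*$ with saddles $O_1,\dots,O_k$, and let $x\in U$. There is a bounded open set $\Omega\ni x$ with $\overline\Omega\subset U$ such that, for each $h>0$, with probability $1-O(\eps)$,
\begin{equation}\label{Eq:Descent}
Y^\eps_t\in\Omega\quad\text{and}\quad F(Y^\eps_t)\le F(Y^\eps_s)+h
\end{equation}
for all $0\le s\le t\le\eps^{-1}$.
\end{lemma}

\begin{proof}
Let $Z=\{x,x^*,O_1,\dots,O_k\}$, and choose $d>0$ so that $Z_d=\{y:\dist(y,Z)\le d\}$ lies in $U$. For each $y\in Z_d$ there is a time $t(y)\ge1$ with $\dist(S^{t(y)}y,Z)<d/2$. The same time works for all points near $y$, so by compactness we may take $t(y)\le t_0$ for a constant $t_0$. The set $\{S^ty:y\in Z_d,\ 0\le t\le t_0\}$ is a compact subset of $U$. Let $\Omega$ be its open $r$-neighborhood, with $r\in(0,d/2)$ so small that $\overline\Omega\subset U$.

Let $\xi$ be the supremum over $0\le t\le\eps^{-1}+t_0$ of
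$$
\Big|\eps\int_0^t\sigma(Y^\eps_u)\,dW_u\Big|+\Big|\eps\int_0^t\nabla F(Y^\eps_u)^T\sigma(Y^\eps_u)\,dW_u\Big|\ .
$$
Doob's inequality gives $\E_x\xi^2\le C\eps$. So $\xi$ is below any prescribed positive constant with probability $1-O(\eps)$, and it suffices to prove \eqref{Eq:Descent} when $\xi$ and $\eps$ are small.

By It\^o's formula and \eqref{Eq:LF}, $F(Y^\eps_t)-F(Y^\eps_s)\le C\eps+2\xi\le h$ for $s\le t\le\eps^{-1}$. By Gronwall's inequality, $|Y^\eps_{s+t}-S^tY^\eps_s|\le C\xi<r$ for all $s\le\eps^{-1}$ and $t\le t_0$. Hence a path that is at a point $y\in Z_d$ at a time $s\le\eps^{-1}$ stays in $\Omega$ up to time $s+t(y)\ge s+1$, and is then in $Z_d$ again. Since it starts in $Z_d$, it stays in $\Omega$ up to time $\eps^{-1}$.
\end{proof}

The lemma remains true if $\Omega$ is enlarged to any bounded open set with closure in $U$. Fix such an $\Omega$ and any $h>0$, and define the event of convergence
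$$
A^\eps=\{T^\eps<\infty\text{, and \eqref{Eq:Descent} holds for all }0\le s\le t\le T^\eps\}\ .
$$
Suppose, as in \cite{YHL}, that $F(x)>F(O_1)>\dots>F(O_k)>F(x^*)+e$. On $A^\eps$ the continuous function $F(Y^\eps_t)$, $t\le T^\eps$, then crosses all $k$ saddle levels in order, and after reaching $F(O_i)-h$ it never again exceeds $F(O_i)$. This is the descent described in Section 1.2. The ordering is not needed for the theorem itself, whose parts (i) and (ii) give parts (i) and (ii) of \cite[Theorem 3.4]{YHL}.

\begin{theorem}\label{Thm:Main}
Let $U$ be a basin of $x^*$ with saddles $O_1,\dots,O_k$, where $F(O_i)>F(x^*)$ and $\lambda_i\ge\gamma_1$ for all $i$. Let $x\in U$ and $e>0$. Then the following hold.

(i) For every $\rho>0$ we have $\Prob_x(A^\eps)\ge1-\rho$ for all small $\eps$. Moreover, with probability tending to one, $T^\eps<\eps^{-1}$ and the process stays in $\Omega\cap\{F\le F(x^*)+e+h\}$ from time $T^\eps$ to time $\eps^{-1}$. This set shrinks to $x^*$ as $e,h\to0$.

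(ii) The conditional mean of the descent time satisfies
\begin{equation}\label{Eq:Main}
\limsup_{\eps\to0}\frac{\E_x(T^\eps\mid A^\eps)}{\ln(\eps^{-1})}\le\sum_{i=1}^k\frac1{\lambda_i}\le\frac k{\gamma_1}\ .
\end{equation}

(iii) If $U$ satisfies \eqref{Eq:Infinity}, for instance if $U$ is bounded, then \eqref{Eq:Main} also holds with the unconditional mean $\E_x(T^\eps\wedge\tau_U)$ in the numerator. For $U=\R^n$ this mean is $\E_xT^\eps$.
\end{theorem}

\begin{proof}
We may assume $F(x)>F(x^*)+e$, since otherwise $T^\eps=0$ and Lemma \ref{Lm:Stay} gives everything. Let $G=\Omega\cap\{F>F(x^*)+e\}$, so that $\tau_G=T^\eps\wedge\tau_\Omega$. The closure of $G$ is a compact subset of $U\setminus\{x^*\}$, so Lemma \ref{Lm:Exit} applies to $G$.

(i) By Lemma \ref{Lm:Exit} and Markov's inequality, $\Prob_x(\tau_G<\eps^{-1})\to1$. When this event and the event of Lemma \ref{Lm:Stay} both occur, we have $T^\eps=\tau_G<\eps^{-1}$, and \eqref{Eq:Descent} gives the first two claims. The function $F$ decreases strictly along non-constant trajectories, so $F>F(x^*)$ on $U\setminus\{x^*\}$ by Definition \ref{Def:Basin}. The last claim follows because $\overline\Omega$ is compact.

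(ii) On $A^\eps$ we have $T^\eps=\tau_G$. Hence $\E_x(T^\eps\mid A^\eps)\le\E_x\tau_G/\Prob_x(A^\eps)$, and \eqref{Eq:Main} follows from (i) and Lemma \ref{Lm:Exit}.

(iii) Let $G'=U\cap\{F>F(x^*)+e\}$, so that $\tau_{G'}=T^\eps\wedge\tau_U$. By \eqref{Eq:Infinity}, $\overline{G'}$ contains finitely many critical points. All are saddles, because a local minimum in $\overline U$ attracts points of $U$ and so must be $x^*$. Lemma \ref{Lm:Exit}, applied with these saddles, gives $\E_y\tau_{G'}\le C\ln(\eps^{-1})$ for $y\in\overline\Omega$. On $A^\eps$ we have $\tau_{G'}=\tau_G$, so the strong Markov property at $\tau_G$ yields
$$
\E_x\tau_{G'}\le\E_x\tau_G+\big(1-\Prob_x(A^\eps)\big)\,C\ln(\eps^{-1})\ .
$$
The last term is $o(\ln(\eps^{-1}))$ by (i).
\end{proof}

The proof in \cite{YHL} relies on a lower bound for $|\nabla F|$ away from the critical points (Lemma 3.1 (iii) and (iv) there). Under such a bound, part (iii) shows that the exact choice of the conditioning event is immaterial: \eqref{Eq:Main} holds for any events of probability tending to one on which the process stays in $U$ up to time $T^\eps$.

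Finally, let $\tau^\beta=\inf\{t\ge0:F(X_t)\le F(x^*)+e\}$ for the process \eqref{Eq:SGD}. If we identify $X_{t/\beta}$ with $Y^{\sqrt\beta}_t$, then $\tau^\beta=\beta^{-1}T^{\sqrt\beta}$. Taking $\eps=\sqrt\beta$ in Theorem \ref{Thm:Main}, we recover \cite[Corollary 3.5]{YHL}.

\begin{corollary}\label{Cor:SGD}
Under the assumptions of Theorem \ref{Thm:Main}, $\Prob_x(A^{\sqrt\beta})\to1$ as $\beta\to0$, and
$$
\limsup_{\beta\to0}\frac{\E_x(\tau^\beta\mid A^{\sqrt\beta})}{\beta^{-1}\ln(\beta^{-1})}\le\sum_{i=1}^k\frac1{2\lambda_i}\le\frac k{2\gamma_1}\ .
$$
\end{corollary}

\end{document}
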